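# Time regularity and quasi-optimality of the dynamical approximation of hierarchical Tucker and tensor-train tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamical approximation of a time-dependent tensor in the hierarchical Tucker (HT) and tensor-train (TT) formats. The quasi-optimality constant of Lubich, Rohwedder, Schneider and Vandereycken grows exponentially in $1/\rho$, where $\rho$ bounds the retained singular values from below. We show that smoothness in time removes most of this dependence. Suppose that a continuously differentiable best approximation exists on $[0,t]$, with error at most $\delta$, and that the $p$th time derivative of the tensor is bounded by $\mu_p$. Put $\Lambda=13|\mathbf k|(p+t(\mu_p/\rho)^{1/p})$, where $|\mathbf k|$ is the sum of the ranks. If $\Lambda^2\delta/\rho$ lies below an absolute constant, then the dynamical approximation started at the best approximation stays within $150\Lambda\delta$ of it. The factor $\Lambda$ can be taken logarithmic in $1/\rho$ for analytic data, and independent of $\rho$ and $t$ for polynomial data. The result extends to differential equations with a Lipschitz right-hand side. Matrix examples show that the bound and the smallness condition have optimal order in $\rho$ and in the rank.

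**Key words.** Dynamical low-rank approximation, hierarchical Tucker format, tensor-train format, quasi-optimality, small singular values, Crofton formula.

**AMS subject classifications.** 15A69, 65F99, 65L05, 65L70

## 1. Introduction

Let
$$A(t)\in\mathcal V:=\mathbb R^{n_1\times\dots\times n_d},\qquad d\ge2,$$
be a time-dependent tensor, and let $\mathcal M\subset\mathcal V$ be a manifold of tensors of fixed HT or TT rank. With $P_Y$ the orthogonal projector onto the tangent space $\mathcal T_Y\mathcal M$, the *dynamical approximation* of $A$ is the solution of
$$\dot Y=P_Y\dot A,\qquad Y(0)\in\mathcal M.\tag{1.1}$$
When $A$ is given by a differential equation $\dot A=F(t,A)$, one solves instead
$$\dot Y=P_YF(t,Y).\tag{1.2}$$
We ask how far $Y(t)$ can drift from a best approximation $X(t)\in\mathcal M$ of $A(t)$ when $Y(0)=X(0)$.

Koch and Lubich studied this question for matrices [12] and Tucker tensors [13]. Lubich, Rohwedder, Schneider and Vandereycken [14] treated the HT and TT formats; see also Arnold and Jahnke [1]. Assume that $\|\dot A\|\le\mu$, that $X$ is continuously differentiable, that the nonzero singular values of its unfoldings are at least $\rho$, and that $\|X-A\|\le\rho/(96d)$. Then [14, Theorem 5.1] gives
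$$\|Y(t)-X(t)\|\le2\beta e^{\beta t}\int_0^t\|X(s)-A(s)\|\,ds,\qquad\beta=48d\mu/\rho,\tag{1.3}$$
while the right-hand side is at most $\rho/(96d)$. Accurate approximations usually have small $\rho$. The estimate then covers only times of order $\rho/(d\mu)$, up to a logarithm.

Later work has improved the ingredients of (1.3). For matrices, Feppon and Lermusiaux [8] gave a sharper bound in terms of the singular value gap, with the inverse smallest singular value still in the exponent. Better curvature estimates for TT manifolds are due to Budzinskiy and Zamarashkin [3] and to Bachmayr, Eisenmann and Uschmajew [2]. Their constants grow with $d$.

Other bounds need information beyond the best-approximation error. Theorem 5.2 of [14] assumes that $A$ differs from a curve on $\mathcal M$ by a term with small derivative. The result of [12] for systems without gaps also assumes bounds on the derivatives of the factors. The robust estimates for time integrators [5, 11] do not involve $\rho$, but assume that the vector field is almost tangent to $\mathcal M$ near the trajectory.

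In this paper we use a different kind of information, a bound $\mu_p$ for the $p$th time derivative of $A$. Let $\delta$ bound $\|X-A\|$ on $[0,t]$, and let $|\mathbf k|$ be the sum of the ranks. With $X$ and $\rho$ as above, our main result (Theorem 5.2) is
$$\|Y(t)-X(t)\|\le150\,\Lambda\,\delta,\qquad\Lambda=13|\mathbf k|\Big(p+t\,(\mu_p/\rho)^{1/p}\Big),\tag{1.4}$$
provided that $\Lambda^2\delta\le c\rho$ with an absolute constant $c$. To our knowledge this is new even for matrices. We point out two aspects.

(i) On a fixed time interval, the quasi-optimality constant is $O(\rho^{-1/p})$ for $C^p$ data, $O(\log(1/\rho))$ for analytic data, and $O(1)$ for polynomial data. The analytic case includes every solution of a linear autonomous equation (Theorem 5.5). For $p=1$, the argument also gives a bound whose constants depend on neither $d$ nor the ranks and which implies (1.3) (Theorem 5.4).

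(ii) For matrices, the dependence on $\rho$ and on the rank has optimal order, both in (1.4) and in the condition $\Lambda^2\delta\le c\rho$ (Theorem 6.2).

Like (1.3), the result requires a gap between the retained and the discarded singular values. We have not optimized the numerical constants, and we do not know whether the dependence on $d$ through $|\mathbf k|$ is necessary.

The proof replaces $\mu/\rho$ by a rate $\omega$ that measures the distance of $\dot A$ from nearby tangent spaces. Related quantities appear as hypotheses in [12, 11] and as the effective curvature of Carrel and Vanzan [4]. Here we derive an a priori bound for the time integral of $\omega$. Although $\omega$ can be of size $1/\rho$, a Crofton formula applied to the minors of the unfoldings shows that it cannot stay large for long. Bounding the length of a curve by its degree in this way is known from Spijker's lemma [18, 6], and the passage from polynomial to smooth data by piecewise Taylor approximation follows an idea of Yomdin [19]. The exponential factor is removed by a modified energy, in the spirit of normal form arguments [16].

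Section 2 recalls the formats and provides a chart of $\mathcal M$. Section 3 contains the curvature estimates, and Section 4 the bound for the integral of $\omega$. The approximation results are proved in Section 5, and their sharpness in Section 6.

## 2. The HT and TT manifolds

**2.1. Prerequisites.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm of a matrix or operator. We also use the complexification $\mathcal V_{\mathbb C}$, with its Hermitian norm. The superscript $T$ always denotes transposition without conjugation.

For $\alpha\subseteq\{1,\dots,d\}$, the unfolding $\mathbf X^{(\alpha)}$ has the modes in $\alpha$ as row indices and the other modes as column indices. For disjoint $\alpha,\alpha'$ one has the nestedness property [9]
$$\operatorname{range}\mathbf X^{(\alpha\cup\alpha')}\subseteq\operatorname{range}\mathbf X^{(\alpha)}\otimes\operatorname{range}\mathbf X^{(\alpha')}.\tag{2.1}$$

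**2.2. The formats.** Let $T$ be a binary dimension tree. Its root is $\tau_r=\{1,\dots,d\}$, its leaves are the singletons, and each inner node $\tau$ is the disjoint union of its sons $\tau_1,\tau_2$. Ranks are prescribed on a set $T^*$ of nodes. In the HT format, $T^*=T\setminus\{\tau_r\}$. In the TT format, $T$ is the front-to-back tree and $T^*$ consists of the nodes $\{i,\dots,d\}$ with $i\ge2$. Leaves outside $T^*$ are called *free*. For positive integers $k_\tau$ we put
$$\mathcal M=\{X\in\mathcal V:\operatorname{rank}\mathbf X^{(\tau)}=k_\tau\text{ for all }\tau\in T^*\},$$
$$|\mathbf k|=\sum_{\tau\in T^*}k_\tau,\qquad\sigma(X)=\min_{\tau\in T^*}\sigma_{k_\tau}(\mathbf X^{(\tau)}).$$
The same rank conditions define $\mathcal M_{\mathbb C}\subset\mathcal V_{\mathbb C}$. The set $\mathcal M$ is an embedded manifold [10, 17]. We write $P_X^\perp=\mathrm{Id}-P_X$.

An element $X$ of $\mathcal M$ or $\mathcal M_{\mathbb C}$ is described by *components* $\mathbf C_\tau$, $\tau\in T$, through the *frames*
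$$\mathbf U_\tau=\mathbf W_\tau\mathbf C_\tau,\qquad\mathbf W_\tau=\begin{cases}\mathbf I&\text{for a leaf},\\ \mathbf U_{\tau_2}\otimes\mathbf U_{\tau_1}&\text{for an inner node}.\end{cases}$$
Here $\mathbf U_{\tau_r}=\operatorname{vec}X$, the columns of $\mathbf U_\tau$ are a basis of $\operatorname{range}\mathbf X^{(\tau)}$ for $\tau\in T^*$, and $\mathbf U_\tau=\mathbf I$ at free leaves.

Arbitrary components of the same sizes define a tensor that is linear in each component. Its unfoldings factor as $\mathbf U_\tau\mathbf R_\tau$, where $\mathbf R_\tau$ depends only on the components outside the subtree of $\tau$. In particular, its ranks are at most $k_\tau$.

**2.3. A chart.** Fix $X\in\mathcal M$ with $\sigma(X)\ge\rho>0$, and choose real components such that $\mathbf U_\tau$ and $\mathbf C_\tau$ have orthonormal columns for $\tau\ne\tau_r$. Let $\mathcal T$ be the complexification of $\mathcal T_X\mathcal M$. By [14, Theorem 3.1 and Proposition 4.3], and [10] for TT, each $\xi\in\mathcal T$ has a unique representation
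$$\xi=\sum_{\tau\in T}\xi_\tau,\qquad\boldsymbol\xi_\tau^{(\tau)}=\mathbf W_\tau\mathbf G_\tau\mathbf R_\tau,\qquad\mathbf C_\tau^T\mathbf G_\tau=0\quad(\tau\ne\tau_r),$$
and every such sum lies in $\mathcal T$. At free leaves $\mathbf G_\tau=0$. Hence
$$\|\mathbf G_\tau\|\le\rho^{-1}\|\xi_\tau\|\qquad(\tau\ne\tau_r).\tag{2.2}$$
Let $\Phi(\xi)$ be the tensor with components $\mathbf C_\tau+\mathbf G_\tau$. Charts of this type are standard, see [7]. What we need is an estimate that does not involve $d$.

**Lemma 2.1.** *The polynomial map $\Phi:\mathcal T\to\mathcal V_{\mathbb C}$ satisfies*
$$\|\Phi(\xi)-X-\xi\|\le\rho^{-1}\|\xi\|\,\|\Phi(\xi)-X\|\qquad\text{for all }\xi\in\mathcal T.\tag{2.3}$$
*Let $\mathcal B=\{Y\in\mathcal V_{\mathbb C}:\|Y-X\|<\rho\}$. Then $\Phi$ maps $\Phi^{-1}(\mathcal B)$ biholomorphically onto the complex submanifold $\mathcal M_{\mathbb C}\cap\mathcal B$, and real points correspond to real points.*

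*Proof.* (a) Enumerate the nodes as $\tau^1,\dots,\tau^n=\tau_r$ so that sons precede their father. Let $Y_j$ have components $\mathbf C_\tau+\mathbf G_\tau$ at $\tau^j,\dots,\tau^n$ and $\mathbf C_\tau$ elsewhere. Thus $Y_1=\Phi(\xi)$ and $Y_{n+1}=X$.

For $\tau\neq\tau_r$, let $\Pi_\tau$ multiply the $\tau$-unfolding from the left by $\mathbf U_\tau\mathbf U_\tau^T$. Let $\mathcal S_j$ be the space of tensors that are fixed by $\Pi_{\tau^i}$ for all $i<j$ and, if $j<n$, annihilated by $\Pi_{\tau^j}$. These spaces are mutually orthogonal.

Both $Y_j-Y_{j+1}$ and $\xi_{\tau^j}$ lie in $\mathcal S_j$. Indeed, their components in the subtree of $\tau^i$, $i<j$, are those of $X$, and $\mathbf U_\tau^T\mathbf W_\tau\mathbf G_\tau=0$ for $\tau\ne\tau_r$. In particular, $\|Y_{j+1}-X\|\le\|Y_1-X\|$.

For $\tau=\tau^j\ne\tau_r$, there is a matrix $\tilde{\mathbf R}$ with
$$\mathbf Y_{j+1}^{(\tau)}=\mathbf U_\tau\tilde{\mathbf R},\qquad(\mathbf Y_j-\mathbf Y_{j+1})^{(\tau)}=\mathbf W_\tau\mathbf G_\tau\tilde{\mathbf R}.$$
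Since $\|\tilde{\mathbf R}-\mathbf R_\tau\|=\|Y_{j+1}-X\|$, (2.2) gives
$$\|Y_j-Y_{j+1}-\xi_\tau\|=\|\mathbf G_\tau(\tilde{\mathbf R}-\mathbf R_\tau)\|\le\rho^{-1}\|\xi_\tau\|\,\|Y_1-X\|.$$
For $j=n$ the left-hand side is zero. Summing the squares over $j$ proves (2.3).

(b) Let $Y\in\mathcal B$ and $\tau\in T^*$, and let $\mathbf R_\tau^+$ be the pseudoinverse of $\mathbf R_\tau$. The matrix
$$\mathbf U_\tau^T\mathbf Y^{(\tau)}\mathbf R_\tau^+=\mathbf I+\mathbf U_\tau^T(\mathbf Y-\mathbf X)^{(\tau)}\mathbf R_\tau^+$$
is invertible, so $\operatorname{rank}\mathbf Y^{(\tau)}\ge k_\tau$. Put
$$\tilde{\mathbf U}_\tau=\mathbf Y^{(\tau)}\mathbf R_\tau^+\big(\mathbf U_\tau^T\mathbf Y^{(\tau)}\mathbf R_\tau^+\big)^{-1}.$$
Set $\tilde{\mathbf U}_\tau=\mathbf I$ at free leaves, $\tilde{\mathbf U}_{\tau_r}=\operatorname{vec}Y$, and $\tilde{\mathbf C}_\tau=\mathbf W_\tau^T\tilde{\mathbf U}_\tau$ for all $\tau$. For $\tau\ne\tau_r$ we have $\mathbf C_\tau^T\tilde{\mathbf C}_\tau=\mathbf U_\tau^T\tilde{\mathbf U}_\tau=\mathbf I$. The matrices $\mathbf G_\tau=\tilde{\mathbf C}_\tau-\mathbf C_\tau$ therefore define an element $\Psi(Y)\in\mathcal T$. The map $\Psi$ is holomorphic on $\mathcal B$ and real for real $Y$.

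If $Y\in\mathcal M_{\mathbb C}$, then $\tilde{\mathbf U}_\tau$ spans $\operatorname{range}\mathbf Y^{(\tau)}$ for $\tau\in T^*$. By (2.1), at each inner node $\tilde{\mathbf U}_\tau=(\tilde{\mathbf U}_{\tau_2}\otimes\tilde{\mathbf U}_{\tau_1})\mathbf B$ for some $\mathbf B$. Multiplication by $\mathbf W_\tau^T$ shows $\mathbf B=\tilde{\mathbf C}_\tau$. Hence $\Phi(\Psi(Y))=Y$.

Conversely, let $Y=\Phi(\xi)\in\mathcal B$. Then $Y\in\mathcal M_{\mathbb C}$. By induction from the leaves, its frames $\hat{\mathbf U}_\tau$ satisfy $\mathbf U_\tau^T\hat{\mathbf U}_\tau=\mathbf I$ for $\tau\ne\tau_r$. It follows that $\tilde{\mathbf U}_\tau=\hat{\mathbf U}_\tau$ and $\Psi(Y)=\xi$. ∎

## 3. Tangent space projection and curvature

We keep $X$, $\rho$ and $\mathcal B$ as in Section 2.3.

**3.1. The distance from a tangent space.** Let $Y\in\mathcal M_{\mathbb C}\cap\mathcal B$. Let $\Pi_\tau$ now project the columns of a $\tau$-unfolding orthogonally onto the column space of $\mathbf Y^{(\tau)}$, with $\Pi_\tau=\mathrm{Id}$ at free leaves. Let $\Pi'_\tau$ project its rows onto the row space of $\mathbf Y^{(\tau)}$. Put $Q_\tau=\mathrm{Id}-\Pi_\tau$ and $Q_\tau'=\mathrm{Id}-\Pi_\tau'$. The next lemma, a variant of the projector splitting in [14, Proposition 4.3], reduces the distance from the tangent space to matrix quantities.

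**Lemma 3.1.** *For every $Z\in\mathcal V_{\mathbb C}$,*
$$\operatorname{dist}(Z,\mathcal T_Y\mathcal M_{\mathbb C})\le\sum_{\tau\in T^*}\|Q_\tau Q'_\tau Z\|.$$

*Proof.* Put $Z_{\tau_r}=Z$ and $Z_\tau=Q_\tau\Pi_\tau'Z$ for $\tau\ne\tau_r$. Note that $\Pi'_{\tau_r}=\mathrm{Id}$. Let $\tau$ be an inner node, and abbreviate its sons by the indices $1,2$. Projectors that act on disjoint groups of modes commute, and (2.1) gives
$$Q_iQ_\tau=Q_i,\qquad\Pi_\tau'\Pi_i'=\Pi_i',\qquad\Pi_2\Pi_1'=\Pi_1'.$$
Therefore $Q_iZ_\tau=\Pi_\tau'Q_iZ=Z_{\tau_i}+\Pi_\tau'Q_iQ_i'Z$. From $\mathrm{Id}=\Pi_1\Pi_2+\Pi_2Q_1+Q_2$ we obtain
$$Z_\tau=\Pi_1\Pi_2Z_\tau+Z_{\tau_1}+Z_{\tau_2}+\Pi_2\Pi_\tau'Q_1Q_1'Z+\Pi_\tau'Q_2Q_2'Z.$$
Sum this identity over the inner nodes. Since $Q_\tau=0$ at free leaves, $Z$ differs from
$$\sum_{\tau\text{ inner}}\Pi_{\tau_1}\Pi_{\tau_2}Z_\tau+\sum_{\tau\text{ leaf}}Z_\tau$$
by a tensor of norm at most $\sum_{\tau\in T^*}\|Q_\tau Q_\tau'Z\|$.

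The summand belonging to $\tau$ has a $\tau$-unfolding of the form $\mathbf W_\tau\mathbf G\mathbf R_\tau$, where $\mathbf W_\tau$ and $\mathbf R_\tau$ come from a decomposition of $Y$. It is the velocity obtained by varying the component at $\tau$, and so it is tangent. ∎

**3.2. Curvature bounds.** For $Z\in\mathcal V$ define
$$\omega(X,Z)=\rho^{-1}\sup\big\{\operatorname{dist}(Z,\mathcal T_Y\mathcal M_{\mathbb C}):Y\in\mathcal M_{\mathbb C},\ \|Y-X\|\le\rho/17\big\}.\tag{3.1}$$
Clearly $\omega(X,Z)\le\|Z\|/\rho$.

**Lemma 3.2.** *Let $Y\in\mathcal M$ and $D=Y-X$ with $\|D\|\le\rho/100$. Then, for all $Z\in\mathcal V$,*
$$\|P_X^\perp D\|\le\tfrac{100}{99}\,\rho^{-1}\|D\|^2,\tag{3.2}$$
$$\|P_Y-P_X\|_2\le7\rho^{-1}\|D\|,\tag{3.3}$$
$$\|(P_X^\perp+P_Y^\perp)D\|\le150\,\rho^{-2}\|D\|^3,\tag{3.4}$$
$$\|(P_Y-P_X)Z\|\le41\,\omega(X,Z)\,\|D\|.\tag{3.5}$$

*Proof.* By scaling we may take $\rho=1$. We use the Schwarz lemma in the following form: if a vector-valued holomorphic function is bounded by $M$ for $\|\xi\|\le r$ and is $O(\|\xi\|^j)$ at the origin, then it is bounded there by $M(\|\xi\|/r)^j$.

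(a) Put $\phi(\xi)=\Phi(\xi)-X-\xi$. For $\|\xi\|<1$, (2.3) gives
$$\|\Phi(\xi)-X\|\le\frac{\|\xi\|}{1-\|\xi\|},\qquad\|\phi(\xi)\|\le\frac{\|\xi\|^2}{1-\|\xi\|}.$$
Thus $\|\phi\|\le1/72$ for $\|\xi\|\le1/9$. On the ball $\|\xi\|\le1/18$ we get, using Cauchy's estimate for the derivative,
$$\|\Phi(\xi)-X\|\le\tfrac1{17},\qquad\|\phi(\xi)\|\le\tfrac1{306},\qquad\|\phi'(\xi)\|_2\le\tfrac14.\tag{3.6}$$
By Lemma 2.1, $Y=\Phi(\xi_0)$ for a real $\xi_0$. By (2.3), $\|\xi_0\|\le\|D\|+\|\xi_0\|\|D\|$, so that $\|\xi_0\|\le\frac{100}{99}\|D\|$. Since $P_X^\perp D=P_X^\perp\phi(\xi_0)$, (2.3) also yields (3.2).

(b) For $\|\xi\|\le1/18$, the tangent space at $\Phi(\xi)$ is the range of $\Phi'(\xi)$. It is the graph over $\mathcal T$ of
$$\mathbf S(\xi)=P_X^\perp\phi'(\xi)\big(\mathrm{Id}+P_X\phi'(\xi)\big)^{-1},\qquad\|\mathbf S(\xi)\|_2\le\tfrac13,\qquad\mathbf S(0)=0.$$
In real orthonormal bases of $\mathcal T_X\mathcal M$ and its orthogonal complement, define
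$$\mathcal N(\xi)=\begin{pmatrix}-\mathbf S^T\\ \mathbf I\end{pmatrix}(\mathbf I+\mathbf S\mathbf S^T)^{-1}\begin{pmatrix}-\mathbf S&\mathbf I\end{pmatrix}.$$
This operator is holomorphic in $\xi$, vanishes on the tangent space at $\Phi(\xi)$, and equals $P^\perp_{\Phi(\xi)}$ for real $\xi$. Its norm is at most $(1+\frac19)/(1-\frac19)=\frac54$.

The norm of $P_Y-P_X$ is the sine of the largest principal angle between the two tangent spaces, and $\|\mathbf S(\xi_0)\|_2$ is its tangent. The Schwarz lemma gives $\|\mathbf S(\xi_0)\|_2\le6\|\xi_0\|$, which proves (3.3).

By (3.6) and (3.1), $\|(\mathcal N(\xi)-\mathcal N(0))Z\|\le\frac94\omega(X,Z)$ on the ball. The Schwarz lemma gives (3.5), because $\frac94\cdot18\cdot\frac{100}{99}<41$.

(c) Since $\mathcal N(0)\xi=0$ and $\mathcal N(\xi)(\xi+\phi'(\xi)\xi)=0$, we have
$$H(\xi):=(\mathcal N(0)+\mathcal N(\xi))(\Phi(\xi)-X)=\mathcal N(0)\phi(\xi)+\mathcal N(\xi)\big(\phi(\xi)-\phi'(\xi)\xi\big).$$
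If $\phi_2$ is the quadratic part of $\phi$, then $\phi-\phi'\xi=-\phi_2+O(\|\xi\|^3)$. Hence $H(\xi)=O(\|\xi\|^3)$. By (3.6),
$$\|H\|\le\tfrac1{306}+\tfrac54\big(\tfrac1{306}+\tfrac1{72}\big)<0.0248$$
on the ball. The Schwarz lemma gives (3.4), because $0.0248\cdot(18\cdot\frac{100}{99})^3<150$. ∎

## 4. The effect of time regularity

In this section we bound the integral of $\omega(X(t),\dot A(t))$. For a differentiable real matrix function $\mathbf M(t)$ put
$$\nu_{\mathbf M}=\big\|(\mathbf I+\mathbf M\mathbf M^T)^{-1/2}\,\dot{\mathbf M}\,(\mathbf I+\mathbf M^T\mathbf M)^{-1/2}\big\|.$$
This is the speed of the graph of $\mathbf M$ in the Grassmann manifold.

We use the following Crofton formula [6, Theorem 3.1]. Let $f$ be a smooth nonvanishing curve in a Euclidean space, defined on a compact interval, and let $g$ be a standard normal vector. Then the length of $f/\|f\|$ is $\pi$ times the expected number of zeros of $t\mapsto\langle g,f(t)\rangle$.

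**Lemma 4.1.** *Let $\mathbf M(t)$ be a real matrix polynomial of degree at most $m$. Suppose that for each $t$ in a compact interval $J$ it lies within Frobenius distance $\eta$ of a matrix of rank at most $k$. Then*
$$\int_J\nu_{\mathbf M}\,dt\le\pi e^{\eta^2}(k+1)\,m.$$

*Proof.* (a) After adding zero rows and columns, we may assume that $\mathbf M$ is $n\times n$ with $n>k$. Let $f(t)$ be the vector of all minors of $\mathbf M(t)$ of orders $0,\dots,k+1$, where the minor of order $0$ is $1$. The polynomial $\langle g,f(t)\rangle$ has degree at most $(k+1)m$ and is almost surely nonzero. So $f/\|f\|$ has length at most $\pi(k+1)m$. Its speed is $\operatorname{dist}(\dot f,\mathbb Rf)/\|f\|$, and it remains to show that this is at least $e^{-\eta^2}\nu_{\mathbf M}$.

Fix $t$. Multiplying $\mathbf M$ from either side by a constant orthogonal matrix preserves $\nu_{\mathbf M}$ and, by the Cauchy–Binet formula, transforms $f$ orthogonally. We may thus assume that $\mathbf M(t)=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$. Write
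$$\dot{\mathbf M}(t)=(z_{ab}),\qquad y=(\sigma_{k+1},\dots,\sigma_n),\qquad h=\prod_{i\le k}(1+\sigma_i^2).$$
Then $\|y\|\le\eta$ and
$$\nu_{\mathbf M}^2=\sum_{a,b}\frac{z_{ab}^2}{(1+\sigma_a^2)(1+\sigma_b^2)},\qquad\|f\|^2\le\prod_{i\le n}(1+\sigma_i^2)\le he^{\eta^2}.\tag{4.1}$$
We bound $\operatorname{dist}(\dot f,\mathbb Rf)^2$ from below using disjoint groups of coordinates.

(b) Let $a\ne b$ and $K\subseteq\{1,\dots,k\}\setminus\{a,b\}$. The minor with rows $K\cup\{a\}$ and columns $K\cup\{b\}$ vanishes at $t$ and has derivative $\pm z_{ab}\prod_{i\in K}\sigma_i$. Summed over $K$, these minors contribute at least
$$\frac{h\,z_{ab}^2}{(1+\sigma_a^2)(1+\sigma_b^2)}.$$

(c) Consider the principal minors whose index set contains at most one index larger than $k$. They form the vector
$$x=(1,\sigma_1)\otimes\dots\otimes(1,\sigma_k)\otimes(1,y),\qquad\|x\|^2=h(1+\|y\|^2).$$
Their derivative $\dot x$ follows from the product rule with $\dot\sigma_a:=z_{aa}$. The squared speed of a normalized tensor product is the sum of the squared speeds of its normalized factors. For a factor $(1,v)$, this squared speed is
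$$\frac{\|\dot v\|^2(1+\|v\|^2)-\langle v,\dot v\rangle^2}{(1+\|v\|^2)^2}\ge\frac{\|\dot v\|^2}{(1+\|v\|^2)^2}.$$
Consequently,
$$\operatorname{dist}(\dot x,\mathbb Rx)^2\ge\frac h{1+\eta^2}\sum_a\frac{z_{aa}^2}{(1+\sigma_a^2)^2}.$$

Together, (b) and (c) give $\operatorname{dist}(\dot f,\mathbb Rf)^2\ge he^{-\eta^2}\nu_{\mathbf M}^2$. The claim follows from (4.1). ∎

**Proposition 4.2.** *Let $A\in C^p([0,t],\mathcal V)$ with $p\ge1$ and $\|d^pA/ds^p\|\le\mu_p$. Suppose that $X(s)\in\mathcal M$ satisfies $\sigma(X(s))\ge\rho$ and $\|X(s)-A(s)\|\le\rho/100$ for $0\le s\le t$. Then there is a bounded, piecewise continuous function $w(s)\ge\omega(X(s),\dot A(s))$ with*
$$\int_0^tw(s)\,ds\le\Lambda:=13|\mathbf k|\Big(p+t(\mu_p/\rho)^{1/p}\Big).\tag{4.2}$$

*Proof.* Take $\rho=1$. Divide $[0,t]$ into $1+\lfloor\frac e{2p}t\mu_p^{1/p}\rfloor$ intervals of equal length $h$, so that $\mu_p(h/2)^p\le(p/e)^p$. On one such interval $J$, let $\tilde A$ be the Taylor polynomial of $A$ of degree $p-1$ at the midpoint. Since $p!\ge e(p/e)^p$,
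$$\|A-\tilde A\|\le1/e\ \text{ on }J,\qquad\int_J\|\dot A-\dot{\tilde A}\|\,ds\le2/e.$$

Let $s\in J$ and $Y\in\mathcal M_{\mathbb C}$ with $\|Y-X(s)\|\le1/17$. Then
$$\|\tilde A(s)-Y\|^2\le\big(\tfrac1e+\tfrac1{100}+\tfrac1{17}\big)^2<\tfrac15.\tag{4.3}$$
Fix $\tau\in T^*$ and write $\mathbf M=\tilde{\mathbf A}^{(\tau)}$. The $\tau$-unfolding of $Q_\tau Q_\tau'\dot{\tilde A}$ is $\mathbf Q\dot{\mathbf M}\mathbf Q'$, where $\mathbf Q,\mathbf Q'$ are Hermitian projectors with $\mathbf Q\mathbf Y^{(\tau)}=0$ and $\mathbf Y^{(\tau)}\mathbf Q'=0$. By (4.3),
$$\|\mathbf Q(\mathbf I+\mathbf M\mathbf M^T)^{1/2}\|_2^2\le1+\|\mathbf Q(\mathbf M-\mathbf Y^{(\tau)})\|_2^2\le\tfrac65.$$
The same bound holds for $\|(\mathbf I+\mathbf M^T\mathbf M)^{1/2}\mathbf Q'\|_2^2$. Hence $\|\mathbf Q\dot{\mathbf M}\mathbf Q'\|\le\frac65\nu_{\mathbf M}$, and Lemma 3.1 gives
$$\omega(X,\dot A)\le w:=\|\dot A-\dot{\tilde A}\|+\tfrac65\sum_{\tau\in T^*}\nu_{\tilde{\mathbf A}^{(\tau)}}\qquad\text{on }J.$$
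By (4.3) with $Y=X(s)$, Lemma 4.1 applies with $\eta^2=1/5$. Using $k_\tau+1\le2k_\tau$, we get
$$\int_Jw\,ds\le\tfrac2e+\tfrac{12}5\pi e^{1/5}|\mathbf k|(p-1)\le9.3\,|\mathbf k|\,p.$$
Multiplying by the number of intervals proves (4.2), since $9.3\,e/2<13$. ∎

## 5. Approximation properties

Throughout this section $A$ is continuously differentiable, $Y(0)=X(0)$, and the following holds.

**Assumption (A).** On $[0,t]$ there is a continuously differentiable best approximation $X(s)\in\mathcal M$ of $A(s)$, with $\sigma(X(s))\ge\rho>0$ and $\|X(s)-A(s)\|\le\delta\le\rho/100$.

We treat (1.1) and (1.2) together. Let $\dot A=F(s,A)$ with $F$ continuous, and suppose that for $Z,Z'$ within distance $\rho$ of $A(s)$,
$$\begin{aligned}\|F(s,Z)-F(s,Z')\|&\le\ell\,\|Z-Z'\|,\\ \langle F(s,Z)-F(s,Z'),Z-Z'\rangle&\le\lambda\,\|Z-Z'\|^2,\end{aligned}\tag{5.1}$$
where $|\lambda|\le\ell$. Problem (1.1) is the case $F(s,\cdot)=\dot A(s)$, with $\ell=\lambda=0$.

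**Proposition 5.1.** *Assume (A) and (5.1). Let $w\ge\omega(X,\dot A)$ be bounded and piecewise continuous, and put $\gamma=w+\ell$ and*
$$B(s)=150\int_0^se^{\lambda(s-r)}\gamma(r)\,\|X(r)-A(r)\|\,dr.$$
*If $B\le\rho/100$ on $[0,t]$ and $\int_0^t\gamma B\,ds\le\rho/2000$, then the solution of (1.2) exists on $[0,t]$ and satisfies $\|Y(s)-X(s)\|\le B(s)$.*

*Proof.* Take $\rho=1$. Put $D=Y-X$ and $E=A-X$, and note that $P_XE=0$. In (a)–(c) we assume that $\|D\|\le1/100$.

(a) We use the modified energy
$$V=\|D\|^2-4\langle D,E\rangle.$$
By (3.2),
$$|\langle D,E\rangle|\le\tfrac{100}{99}\|D\|^2\|E\|,\qquad\text{hence}\qquad V\ge\tfrac{95}{99}\|D\|^2.\tag{5.2}$$
With $\Delta F=F(s,Y)-F(s,A)$ we have $\dot D=\dot E-P_Y^\perp\dot A+P_Y\Delta F$. Since $\dot X$ is tangent at $X$,
$$\langle D,\dot E\rangle=\langle D,P_X\dot E\rangle+\langle P_X^\perp D,\dot A\rangle,\qquad\langle E,\dot D\rangle=\langle E,(P_Y-P_X)\dot A+P_Y\Delta F\rangle.$$
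Inserting these into $\frac12\dot V=\langle D,\dot D\rangle-2\langle D,\dot E\rangle-2\langle E,\dot D\rangle$ gives
$$\begin{aligned}\tfrac12\dot V={}&-\langle D,P_X\dot E\rangle-\langle(P_X^\perp+P_Y^\perp)D,\dot A\rangle\\&-2\langle E,(P_Y-P_X)\dot A\rangle+\langle P_Y(D-2E),\Delta F\rangle.\end{aligned}\tag{5.3}$$
The gain is in the second term, which is of third order in $D$. The unmodified energy would give the second-order term $\langle(P_X^\perp-P_Y^\perp)D,\dot A\rangle$.

(b) We estimate the four terms in (5.3). Let $P'[\zeta]$ be the derivative of $Y\mapsto P_Y$ at $X$ in a tangent direction $\zeta$. It is self-adjoint and maps normal vectors to tangent vectors. By the symmetry of the second fundamental form, $P'[\zeta]\dot X=P'[\dot X]\zeta$. From (3.3) and (3.5),
$$\|P'[\zeta]\|_2\le7\|\zeta\|,\qquad\|P'[\zeta]\dot A\|\le41w\|\zeta\|.$$
Differentiating $P_XE=0$ shows that $\zeta:=P_X\dot E=-P'[\dot X]E$. With $\dot X=\dot A-\dot E$ we get
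$$\|\zeta\|^2=-\langle P'[\zeta]\dot X,E\rangle=-\langle P'[\zeta]\dot A,E\rangle+\langle\zeta,P'[\zeta]E\rangle\le41w\|\zeta\|\|E\|+0.07\|\zeta\|^2.$$
The first term of (5.3) is therefore at most $45w\|E\|\|D\|$.

For the second term, write
$$\langle(P_X^\perp+P_Y^\perp)D,\dot A\rangle=\langle(P_X^\perp+P_Y^\perp)D,P_Y^\perp\dot A\rangle+\langle P_X^\perp D,(P_Y-P_X)\dot A\rangle.$$
We have $\|P_Y^\perp\dot A\|\le w$ by (3.1). So (3.4), (3.2) and (3.5) bound this term by $(150+42)w\|D\|^3$.

The third term is at most $82w\|E\|\|D\|$ by (3.5).

The fourth term equals $\langle D,\Delta F\rangle-\langle P_Y^\perp D+2P_YE,\Delta F\rangle$. By Lemma 3.2, $\|P_Y^\perp D\|\le3\|D\|^2$ and $\|P_YE\|\le7\|D\|\|E\|$. By (5.1), the term is thus at most
$$\lambda\|D\|^2+\ell\|D\|\|E\|+\ell\|D\|(3\|D\|+14\|E\|)(\|D\|+\|E\|).$$
Using (5.2) and $\|D\|,\|E\|\le1/100$, we bound this by $\lambda V+\ell\|D\|(2\|E\|+3\|D\|^2)$. Altogether,
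$$\tfrac12\dot V\le\lambda V+\gamma\|D\|\big(127\|E\|+192\|D\|^2\big).$$

(c) Put $v=\sqrt V$, so that $\|D\|\le1.021\,v$. Wherever $v>0$,
$$\dot v\le(\lambda+205\,\gamma v)\,v+130\,\gamma\|E\|.$$
We integrate from the last preceding zero of $v$, which exists because $v(0)=0$. This yields
$$v(s)\le\tfrac{130}{150}\exp\Big(205\int_0^s\gamma v\,dr\Big)B(s).\tag{5.4}$$

(d) Consider the largest initial interval on which $Y$ exists, $\|D\|\le1/100$ and $\int_0^s\gamma v\,dr\le1/2000$. There (5.4) gives $v\le0.961B$ and $\|D\|\le0.99B$. By the hypotheses on $B$, neither of the two thresholds is reached. The set of pairs $(s,Y)\in[0,t]\times\mathcal M$ with $\|Y-X(s)\|\le1/100$ is compact, because the ranks cannot drop on it. Hence the interval is all of $[0,t]$. ∎

We now come to the main result. From here on, $c=1/150000$.

**Theorem 5.2.** *Assume (A), and let $A\in C^p$ with $p\ge1$ and $\|d^pA/ds^p\|\le\mu_p$ on $[0,t]$. Put*
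$$\Lambda=13|\mathbf k|\Big(p+t(\mu_p/\rho)^{1/p}\Big).$$
*If $\Lambda^2\delta\le c\rho$, then the solution of (1.1) with $Y(0)=X(0)$ exists on $[0,t]$, and*
$$\|Y(s)-X(s)\|\le150\,\Lambda\,\delta\qquad\text{for }0\le s\le t.$$

*Proof.* Apply Proposition 5.1 with $\ell=\lambda=0$ and the function $w$ of Proposition 4.2. Since $\Lambda\ge13$,
$$B(s)\le150\,\delta\int_0^sw\,dr\le150\Lambda\delta\le\frac\rho{1000\Lambda}\le\frac\rho{100}.$$
Moreover, $\int_0^twB\,ds\le75\Lambda^2\delta\le\rho/2000$. ∎

The theorem remains true if $\Lambda$ is replaced by a larger number, and $p$ may be chosen in dependence on $\rho$.

**Corollary 5.3.** *Assume (A). Define $\Lambda$ in one of the following ways, where $p_K=\lceil\log(e+K/\rho)\rceil$.*

(i) *If $A$ is a polynomial of degree $m$ in time, let $\Lambda=13|\mathbf k|(m+1)$.*

(ii) *If $\|d^pA/ds^p\|\le Kp!\,R^{-p}$ on $[0,t]$ for all $p\ge1$, let $\Lambda=13|\mathbf k|(1+et/R)\,p_K$.*

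*If $\Lambda^2\delta\le c\rho$, then $\|Y-X\|\le150\Lambda\delta$ on $[0,t]$.*

*Proof.* For (i), take $p=m+1$ and $\mu_p=0$. For (ii), take $p=p_K$ and use $(K/\rho)^{1/p}\le e$ and $(p!)^{1/p}\le p$. ∎

**Remark 1.** In [14, Section 6], an update $A_0+\Delta A$ of $A_0\in\mathcal M$ is approximated by solving (1.1) along $A_0+s\Delta A$, $0\le s\le1$. This is case (i) with $m=1$. If (A) holds along the segment and $(26|\mathbf k|)^2\delta\le c\rho$, then the exact solution of (1.1) is within $3900|\mathbf k|\delta$ of the best approximation, however large $\|\Delta A\|/\rho$ is.

When only the first derivative is bounded, the factor $|\mathbf k|$ is not needed.

**Theorem 5.4.** *Assume (A) and $\|\dot A\|\le\mu$. Then the solution of (1.1) satisfies*
$$\|Y(t)-X(t)\|\le150\,\frac\mu\rho\int_0^t\|X(s)-A(s)\|\,ds,$$
*provided that the right-hand side is at most $\rho/(100+2000\mu t/\rho)$.*

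*Proof.* Apply Proposition 5.1 with $w=\mu/\rho$. Here $B$ is nondecreasing, so $\int_0^twB\,ds\le(\mu t/\rho)B(t)\le\rho/2000$. ∎

This implies (1.3) for every $d\ge2$. Indeed, $\beta\ge96\mu/\rho$, so the right-hand side of (1.3) is at least $(1+96\mu t/\rho)B(t)$. If it is at most $\rho/(96d)\le\rho/192$, then the condition of Theorem 5.4 holds.

Finally we turn to tensor differential equations.

**Theorem 5.5.** *Assume (A) and (5.1), and let $A$ and $\Lambda$ be as in Theorem 5.2. Put $\Gamma=\Lambda+\ell t$ and $\lambda_+=\max(\lambda,0)$. If $e^{\lambda_+t}\,\Gamma^2\delta\le c\rho$, then the solution of (1.2) with $Y(0)=X(0)$ exists on $[0,t]$, and*
$$\|Y(s)-X(s)\|\le150\,e^{\lambda_+t}\,\Gamma\,\delta\qquad\text{for }0\le s\le t.$$
*If $F$ is linear and independent of time, and $K=\max_{[0,t]}\|A\|$, then the same holds with*
$$\Gamma=13|\mathbf k|\big(\lceil\log(e+K/\rho)\rceil+3\ell t\big).$$

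*Proof.* Repeat the proof of Theorem 5.2 with $\gamma$ in place of $w$ and $e^{\lambda_+t}\delta$ in place of $\delta$, using $\int_0^t\gamma\,ds\le\Gamma$. In the linear case we may take $\mu_p=K\ell^p$ for every $p$, and we choose $p=p_K$. ∎

In contrast to [14, Theorem 5.3], the exponent does not contain $\rho$. On the other hand, we assume the two-sided Lipschitz bound on a whole neighbourhood of the solution, and the result is not uniform in $\ell$.

## 6. Examples and sharpness

Both examples are matrices, so $d=2$.

**6.1. A rotating matrix.** Let $\mathbf O(\theta)$ be the rotation of $\mathbb R^2$ by the angle $\theta$, and let $u(\theta)$ be its first column. For $0<\varepsilon<1$ consider the rank-one approximation of
$$A_\varepsilon(\theta)=\mathbf O(2\theta)\operatorname{diag}(1,-\varepsilon^2)\,\mathbf O(\theta)^T=\tfrac{1-\varepsilon^2}2\,\mathbf O(\theta)+\tfrac{1+\varepsilon^2}2\,\mathbf O(3\theta)\operatorname{diag}(1,-1).\tag{6.1}$$
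The best approximation is $X_\varepsilon=u(2\theta)u(\theta)^T$, with $\rho=1$ and $\delta=\varepsilon^2$. Let $Y_\varepsilon$ solve (1.1) with $Y_\varepsilon(0)=X_\varepsilon(0)$.

We use the periodic averaging theorem [15, Theorem 2.8.1]. Let $\zeta'=\varepsilon g(\theta,\zeta,\varepsilon)$, with $g$ smooth and periodic in $\theta$, and let $\bar g(\zeta)$ be the mean of $g(\cdot,\zeta,0)$. If the solution of $\bar\zeta'=\bar g(\bar\zeta)$ with the same initial value exists on $[0,\vartheta]$, then $\zeta(\theta)=\bar\zeta(\varepsilon\theta)+O(\varepsilon)$ on $[0,\vartheta/\varepsilon]$.

**Lemma 6.1.** *Fix $0<\vartheta<\vartheta_*:=5\pi/(6\sqrt2)$. For small $\varepsilon$, the solution $Y_\varepsilon$ exists on $[0,\vartheta/\varepsilon]$, and*
$$\|(Y_\varepsilon-X_\varepsilon)(\vartheta/\varepsilon)\|=\varepsilon\sqrt{5/2}\,\tan(3\sqrt2\,\vartheta/5)+O(\varepsilon^2).$$

*Proof.* We have
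$$\mathbf O(2\theta)^TA_\varepsilon'\,\mathbf O(\theta)=\begin{pmatrix}0&b\\a&0\end{pmatrix},\qquad a=2+\varepsilon^2,\quad b=1+2\varepsilon^2.$$
With $Y_\varepsilon=r\,u(2\theta+\alpha_1)\,u(\theta+\alpha_2)^T$, equation (1.1) becomes
$$\begin{aligned}r'&=a\sin\alpha_1\cos\alpha_2+b\cos\alpha_1\sin\alpha_2,\\ r(2+\alpha_1')&=a\cos\alpha_1\cos\alpha_2-b\sin\alpha_1\sin\alpha_2,\\ r(1+\alpha_2')&=b\cos\alpha_1\cos\alpha_2-a\sin\alpha_1\sin\alpha_2.\end{aligned}$$
Substitute $r=1+\varepsilon x$, $2\alpha_1+\alpha_2=\varepsilon y$ and $2\alpha_2-\alpha_1=\varepsilon z$. The new variables start at zero and satisfy
$$x'=y+O(\varepsilon^2),\qquad y'=-5x+O(\varepsilon),\qquad z'=\varepsilon\Big(3-\tfrac3{25}(2y-z)(y+2z)\Big)+O(\varepsilon^2),$$
with right-hand sides that are smooth in $(x,y,z,\varepsilon)$ and independent of $\theta$.

Variation of constants with respect to the periodic flow of $x'=y$, $y'=-5x$ brings the system into the form required for averaging. On the line $x=y=0$, the first two components of the averaged field vanish, because the matrix of this flow has mean zero. The third component is $3+6z^2/25$. The averaged solution is therefore
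$$\bar x=\bar y=0,\qquad\bar z(\vartheta)=\tfrac5{\sqrt2}\tan(3\sqrt2\,\vartheta/5).$$
The claim follows from $\|Y_\varepsilon-X_\varepsilon\|^2=\varepsilon^2\big(x^2+(y^2+z^2)/5\big)+O(\varepsilon^3)$. ∎

**6.2. Optimality of Theorem 5.2.** Put
$$q(\vartheta)=\sqrt{5/2}\;\vartheta^{-1}\tan(3\sqrt2\,\vartheta/5).$$
Then $q>1$ on $(0,\vartheta_*)$, and $q(\vartheta)\to\infty$ as $\vartheta\to\vartheta_*$.

**Theorem 6.2.** *Fix $0<\vartheta<\vartheta_*$. There are two sequences of matrix problems (1.1), indexed by large integers $N$, that satisfy (A) and*
$$\frac{N^2\delta}\rho\to\vartheta^2,\qquad\frac{\|Y(t)-X(t)\|}{N\delta}\to q(\vartheta)\qquad(N\to\infty).\tag{6.2}$$

(i) *In the first, the rank is one, $t=1$, and $\rho=\rho_N>0$ can be prescribed. The derivatives are bounded by $\mu_p=2\rho(3N)^p$ for all $p$.*

(ii) *In the second, the rank is $12N+1$, $t=\tan\frac12$, and $A$ is affine in time.*

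*Proof.* Put $\varepsilon=\vartheta/N$. For (i), take $A(s)=\rho A_\varepsilon(Ns)$. The derivative bounds follow from (6.1), and (6.2) follows from Lemma 6.1.

For (ii), we use the standard realization of a rational matrix as a Schur complement. Let $S(s)=A_\varepsilon(2N\arctan s)$. Since (1.1) is invariant under reparametrization of time, the rank-one best and dynamical approximations $X_S,Y_S$ of $S$ satisfy (6.2). By (6.1), the entries of $S$ are bounded rational functions with common denominator $(1+s^2)^{3N}$. Hence
$$S(s)=\mathbf S_\infty-\mathbf B(s\mathbf I-\mathbf C)^{-1}\mathbf B'$$
with constant real matrices, where $\mathbf C$ is the direct sum of two companion matrices of that denominator. It has size $12N$ and no real eigenvalues. For $h>0$ define
$$\mathbf H(s)=\begin{pmatrix}s\mathbf I-\mathbf C&\mathbf B'\\ \mathbf B&\mathbf S_\infty\end{pmatrix},\qquad\mathbf D_h=\operatorname{diag}(h\mathbf I_{12N},\mathbf I_2),\qquad A^h=\mathbf D_h^{-1}\mathbf H\,\mathbf D_h^{-1}.$$
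We approximate the affine function $A^h$ with rank $12N+1$, and let $h\to0$ for fixed $N$.

First, $(A^h)^{-1}=\mathbf D_h\mathbf H^{-1}\mathbf D_h\to\operatorname{diag}(0,S^{-1})$ uniformly on $[0,t]$. So the two smallest singular values of $A^h$ tend to $\varepsilon^2$ and $1$. For small $h$ the best approximation $X^h$ is smooth, and $A^h-X^h\to\operatorname{diag}(0,S-X_S)$.

Next, let
$$f_h(s,Z)=\det(\mathbf H(s)-\mathbf D_hZ\mathbf D_h)=h^{24N}\det(A^h(s)-Z).$$
A matrix $A^h-Z$ has corank one exactly when $f_h=0$ and $\nabla_Zf_h\ne0$, and its normal space is then spanned by $\nabla_Zf_h$. For the residual $Z=A^h-Y^h$, equation (1.1) is therefore equivalent to
$$\dot Z=-\frac{\partial_sf_h}{\|\nabla_Zf_h\|^2}\,\nabla_Zf_h.$$
The function $f_h$ is polynomial in $h$, and $f_0=\det(s\mathbf I-\mathbf C)\det(S(s)-Z_{22})$, where $Z_{22}$ is the lower right $2\times2$ block. For $h=0$ the equation is solved by $Z=\operatorname{diag}(0,S-Y_S)$, and $\nabla_Zf_0\ne0$ along this solution.

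By continuous dependence on $h$ and on the initial value, $Y^h$ exists on $[0,t]$ for small $h$, and $Y^h-X^h\to\operatorname{diag}(0,Y_S-X_S)$. Choosing $h$ small enough for each $N$ gives (6.2). ∎

In case (i) with fixed $p$, and in case (ii) with $p=2$ and $\mu_2=0$, the number $\Lambda$ of Theorem 5.2 is of order $N$. For small $\vartheta$ the hypotheses of that theorem hold, and the error is at least a fixed multiple of $\Lambda\delta$. As $\vartheta\to\vartheta_*$, the limit of $\Lambda^2\delta/\rho$ stays bounded while that of $\|Y(t)-X(t)\|/(\Lambda\delta)$ tends to infinity. Thus the bound can be improved by at most a constant factor. Likewise, a bound of this form fails once the smallness condition is relaxed by a sufficiently large constant factor.

In (i), the choice $\rho=\frac12(3N)^{-p}$ gives $\mu_p=1$, with $N$ of order $\rho^{-1/p}$. The choice $\rho=\frac12e^{-3N}$ gives $\mu_p\le p!$ for all $p$, with $N$ of order $\log(1/\rho)$. So the exponent $1/p$ and the logarithm in Corollary 5.3 are both optimal. Case (ii) shows that the linear dependence on the rank is needed even for affine data.
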